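# Tight Query Complexity of Distributed Stochastic Zeroth-order Nonconvex Optimization under Coordinate Smoothness: The Dimension Cost Ranges from $p$ to $p^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function values a network of $n$ agents needs to find an $\epsilon$-stationary point of a stochastic nonconvex cost on $\mathbb R^p$. Let $L_c$ be the smoothness constant along the coordinate axes, $L_f\in[L_c,\infty]$ the global smoothness constant, $\sigma^2$ the variance and $\Delta$ the initial gap. We give a distributed coordinate method whose cost per agent is, apart from an $\epsilon^{-2}$ overhead, of order
$$\frac{p\sigma^2}{n\epsilon^2}+\frac{p\sigma\Delta}{n\epsilon^3}\min\Big\{L_f,\ pL_c,\ \frac{L_c\sigma}{\epsilon}\Big\}.$$
It needs neither similar local costs nor a finite $L_f$. We prove that this expression is optimal up to an absolute constant once $p$ exceeds a squared logarithm of the parameters. The lower bound covers all randomized algorithms, with unrestricted queries and sample reuse. In particular, when only coordinate smoothness is assumed, the optimal $\epsilon^{-3}$ term is quadratic in the dimension.

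## I. Introduction

Consider $n$ agents on an undirected graph who seek an approximate stationary point for the problem
$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
Agent $i$ can draw independent samples $\xi_i$, but it observes them only through values of $F_i(\cdot,\xi_i)$. Such zeroth-order (ZO) oracles arise when the cost comes from a simulator, or from a model that can be queried but not inspected. Centralized ZO methods were analyzed in [2], [3], and variance-reduced versions in [4], [5].

For networks, Zhang et al. [1] introduced the primal–dual coordinate method ZODIAC. Their main theorem bounds the mean squared gradient norm after $T$ iterations by $\mathcal O(\sqrt{p/T})+\mathcal O(n/T)$. The leading term was lowered to $\mathcal O(\sqrt{p/(nT)})$ in [6], [7]. The best rate we know of is $\mathcal O((p/(nT))^{2/3})$, proved by Chen, Chen and Wei [8]. All of these results assume globally smooth samples and restrict the dissimilarity of the local costs.

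On the side of lower bounds, Arjevani et al. [9] proved the first-order bound $\Omega(\epsilon^{-3})$ under mean-square smoothness, and Duchi et al. [10] established the factor $p$ for convex ZO problems. Nonconvex ZO bounds that are joint in dimension and accuracy are recent. Zhang et al. [11] treat nonsmooth costs on a ball. Xia and Yuan [12] prove $\Omega(p\epsilon^{-4})$ on the whole space for a smooth mean with Lipschitz samples, in dimension at least of order $\epsilon^{-2}$. Neither of these two models requires smooth samples, so their bounds do not apply to the setting of [1].

A coordinate method moves along one axis at a time. Its natural parameter is therefore the curvature $L_c$ along the axes [13], and without convexity $L_f/L_c$ can be arbitrarily large. We determine the complexity of (1) as a function of both constants. Put
$$\Lambda=\min\{L_f,pL_c\},\qquad \Lambda_\epsilon=\min\Big\{\Lambda,\frac{L_c\sigma}{\epsilon}\Big\},\qquad \mathcal Q=\frac{p\sigma^2}{\epsilon^2}+\frac{p\sigma\Delta\Lambda_\epsilon}{\epsilon^3}.\tag{2}$$
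Theorem 1 attains $\mathcal O(\mathcal Q/n)$ evaluations per agent, plus an $\epsilon^{-2}$ overhead. Theorem 2 shows that $\Omega(\mathcal Q/n)$ are necessary. There are three regimes.

| Value of $\Lambda_\epsilon$ | Second term of $\mathcal Q$ | Consequence |
|---|---|---|
| $L_c\sigma/\epsilon$ | $pL_c\Delta\sigma^2/\epsilon^4$ | Variance reduction cannot help, even with smooth samples. |
| $L_f$ | $pL_f\Delta\sigma/\epsilon^3$ | The order obtained in [8] is optimal. |
| $pL_c$ | $p^2L_c\Delta\sigma/\epsilon^3$ | $L_f$ drops out, and the factor $p^2$ is necessary. |

In the first and third regimes, the second term is smaller than $pL_f\Delta\sigma/\epsilon^3$ by the factor $L_f/\Lambda_\epsilon$, which is unbounded.

Several ingredients come from earlier work. The estimator uses the nested reference points of Zhou, Xu and Gu [14]. Its analysis rests on a dimension-free, mean-square form of the classical fact that a bounded Laplacian gives a log-Lipschitz gradient (see, e.g., [15]). The lower bound uses hidden descent paths [16], [17], and a clock coordinate as in local search [18]. As in [12], a hidden chain is coupled through gates to a separate estimation problem. Recursive paths in low dimension appear in the noiseless first-order bounds of Ou, Paudice and Wang [19]. Our construction leaves the noise ungated, so that its large curvature is spread evenly over many coordinates. This is what gives the sharp dependence on $L_c$.

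Section II sets up the model. Section III presents the algorithm and its analysis, and Section IV the lower bounds. Section V gives examples and Section VI concludes.

**Notations:** $[n]=\{1,\dots,n\}$, $e_j$ is the $j$th unit vector, and $\|\cdot\|$ is the Euclidean norm. For a random vector $X$, we write $\operatorname{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. In our results, $\mathcal O(\cdot)$ hides only such constants.

## II. Preliminaries

### A. Graph Theory

The communication graph $\mathcal G$ has vertex set $[n]$ and diameter $D$. In one *round*, each agent makes at most four function evaluations and then sends $\mathcal O(p)$ numbers to each neighbor. An iteration of ZODIAC with one sampled coordinate fits in a round.

A breadth-first tree from a designated root can be built in $\mathcal O(D)$ rounds. On this tree, an exact average can be computed and returned to all agents in $2D$ rounds.

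### B. Smooth Function

**Definition 1.** Let $0<L_c\le L_f\le\infty$, with $L_c$ finite. A random function $F$ is *$(L_c,L_f)$-smooth* if, for all $x,y\in\mathbb R^p$, $t\in\mathbb R$ and $j\in[p]$,
$$\mathbb E|\partial_jF(x+te_j,\xi)-\partial_jF(x,\xi)|^2\le L_c^2t^2,$$
$$\mathbb E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le L_f^2\|x-y\|^2.$$
The second condition is void when $L_f=\infty$.

### C. Gradient Approximation

For $\delta>0$, let $G_i(x,\xi)\in\mathbb R^p$ have entries
$$G_{ij}(x,\xi)=\frac{F_i(x+\delta e_j,\xi)-F_i(x,\xi)}{\delta},$$
and let $\bar G(x)=\frac1n\sum_i\mathbb EG_i(x,\xi_i)$. The entry $G_{ij}$ is the mean of $\partial_jF_i$ over a segment in direction $e_j$. Hence, if $F_i$ is $(L_c,L_f)$-smooth,
$$\big(\mathbb E\|G_i(x,\xi_i)-\nabla F_i(x,\xi_i)\|^2\big)^{1/2}\le\sqrt p\,L_c\delta/2.\tag{3}$$

### D. Assumptions

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** The agents share a starting point $x_0$ with $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$.

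**Assumption 3.** The functions $F_i(\cdot,\xi_i)$ and $f_i$ are continuously differentiable, $\nabla f_i=\mathbb E\nabla F_i$, and each $F_i$ is $(L_c,L_f)$-smooth.

**Assumption 4.** There is $\sigma>0$ with $\operatorname{sd}(\nabla F_i(x,\xi_i))\le\sigma$ for all $i$ and $x$.

**Remark 1.** In [1], almost every sample has an $L_f$-Lipschitz gradient, and each partial derivative has variance at most $\zeta^2$. Those conditions imply Assumptions 3 and 4, with some $L_c\le L_f$ and $\sigma^2=p\zeta^2$. We do not need the bound on $\|\nabla f_i-\nabla f\|$ assumed there.

## III. Proposed Algorithm

### A. Algorithm Description

Given a target accuracy $\epsilon$, set
$$\eta=\frac1{2L_c},\qquad K=\Big\lceil\frac{8pL_c\Delta}{\epsilon^2}\Big\rceil,\qquad 0<\delta\le\frac{\min\{\epsilon,\sigma\}}{2\sqrt p\,L_c},$$
$$H=\max\Big\{0,\Big\lfloor\log_2\frac{L_c\sigma}{\Lambda\epsilon}\Big\rfloor\Big\},\qquad B_h=\Big\lceil\frac{2^{16}\sigma^2}{3^hn\epsilon^2}\Big\rceil\quad(0\le h\le H).\tag{4}$$
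Let $\bar p$ be the power of two in $[p,2p)$. Let $n_c$ be the largest power of two not exceeding $\max\{1,pL_c^2/(12L_f^2)\}$. Define periods and reference points by
$$m_h=\bar p\,2^{H-1-h}\ \ (h<H),\qquad m_H=n_c,\qquad x_k^h=x_{m_h\lfloor k/m_h\rfloor}.$$
Each period divides the preceding one.

Agent $i$ keeps vectors $u_i^0,\dots,u_i^H$. To *refresh* entry $j$ of $u_i^h$ at step $k$, it replaces that entry by the mean of
$$G_{ij}(x_k^h,\xi_i)-G_{ij}(x_k^{h-1},\xi_i)$$
over $B_h$ fresh samples. The second term is omitted for $h=0$. Each sample is evaluated at most four times.

**Algorithm 1 (nested ZO coordinate method).** For $k=0,\dots,K-1$:

1. For each $h<H$ such that $m_h$ divides $k$, every agent refreshes all entries of $u_i^h$. At $k=0$ the vectors with $h\ge1$ are zero and need no evaluations.
2. Take an independent uniform index $j_k\in[p]$, common to all agents.
3. Every agent refreshes entry $j_k$ of $u_i^H$.
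4. Every agent sets
$$x_{k+1}=x_k-\eta\Big(\frac1n\sum_{i=1}^n\sum_{h=0}^H(u_i^h)_{j_k}\Big)e_{j_k}.$$

All reference points are constant within each group of $n_c$ steps. The root can therefore announce the indices of a group in advance, and one averaging operation on the tree serves the whole group. All agents hold the same iterate, so the consensus error is zero.

### B. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–4 hold, let $\epsilon^2\le L_c\Delta$, and put $R=pL_c+D\min\{pL_c,L_f^2/L_c\}$. Algorithm 1 satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2,\qquad \mathbb Ef(x_K)-f^*\le3\Delta,\tag{5}$$
*and its number of rounds is*
$$T=\mathcal O\Big(\frac{\mathcal Q}{n}+\frac{R\Delta}{\epsilon^2}\Big).\tag{6}$$

Solving (6) for $\epsilon$ gives a rate in the form used in [1]. For $T\ge C(R/L_c+p\sigma^2/(nL_c\Delta))$, a suitable choice of $\epsilon$ makes the mean squared gradient norm after $T$ rounds
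$$\mathcal O\bigg(\min\Big\{\Big(\frac{pL_c\Delta\sigma^2}{nT}\Big)^{1/2},\Big(\frac{p\Lambda\Delta\sigma}{nT}\Big)^{2/3}\Big\}+\frac{p\sigma^2}{nT}+\frac{R\Delta}{T}\bigg).$$
In the special case $L_c=L_f$, we have $R=(p+D)L_f$.

The proof uses three lemmas.

**Lemma 1.** *Under Assumptions 3 and 4, for all $i,x,y$ and $h\ge0$,*
$$\operatorname{sd}\big(\nabla F_i(x,\xi_i)-\nabla F_i(y,\xi_i)\big)\le(1+2h)\Lambda\|x-y\|+2^{1-h}\sigma.$$

*Proof.* If $\Lambda=L_f$, this follows from Definition 1. Suppose $\Lambda=pL_c$. Regard
$$Z(x)=F_i(x,\cdot)-F_i(0,\cdot)-f_i(x)+f_i(0)$$
as an element of the Hilbert space $L^2(\xi_i)$. For arrays of derivatives, use the square root of the sum of the squared $L^2$ norms.

By assumption, $\|\nabla Z\|\le\sigma$, so $Z$ is $\sigma$-Lipschitz. Also, $\partial_jZ$ is $L_c$-Lipschitz in direction $e_j$. Thus $\partial_jZ$ is a uniform limit of continuous difference quotients, and $Z$ is $C^1$ as a Hilbert-valued map.

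Let $\mathsf P_sU(x)=\mathbb E_gU(x+\sqrt s\,g)$, where $g\sim\mathcal N(0,I_p)$. For a bounded continuous Hilbert-valued map $U$,
$$\partial_j\mathsf P_sU(x)=s^{-1/2}\,\mathbb E_g[g_jU(x+\sqrt s\,g)].$$
The variables $g_j$ are orthonormal, so Bessel's inequality gives the first bound below. Applying it twice, with $\mathsf P_s=\mathsf P_{s/2}\mathsf P_{s/2}$, gives the second:
$$\|\nabla\mathsf P_sU\|\le s^{-1/2}\sup\|U\|,\qquad\|\nabla^2\mathsf P_sU\|\le2s^{-1}\sup\|U\|.\tag{7}$$

Put $Z_s=\mathsf P_sZ$ and $Y_s=\sum_j\partial_j^2Z_s$. Then $\|Y_s\|\le pL_c=\Lambda$ and $\partial_sZ_s=Y_s/2$. Apply (7) to $Y_s=\mathsf P_{s-a}Y_a$ and let $a\downarrow0$ to get
$$\|\nabla Y_s\|\le\Lambda/\sqrt s,\qquad\|\nabla^2Y_s\|\le2\Lambda/s.$$

Take $S=\sigma^2/\Lambda^2$ and $s=4^{-h}S$. Applying (7) to $\nabla Z$ gives $\|\nabla^2Z_S\|\le\Lambda$. Integrating the heat equation over $[s,S]$ and over $(0,s]$ now yields
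$$\|\nabla^2Z_s\|\le\Lambda+\Lambda\log(S/s)\le(1+2h)\Lambda,\qquad\|\nabla Z_s-\nabla Z\|\le\Lambda\sqrt s=2^{-h}\sigma.$$
The triangle inequality completes the proof. ∎

For the analysis, imagine that all entries of $u_i^H$ are refreshed before $j_k$ is drawn. This does not change the law of the iterates. Let $v_k=\frac1n\sum_{i,h}u_i^h$ be the resulting vector at step $k$. Then $j_k$ is independent of $v_k$ and of the past.

Set $V=\frac1K\sum_{k<K}\mathbb E\|v_k\|^2$. All expectations below are finite, by induction on $k$, because coordinate smoothness gives $\|\nabla f\|^2\le2pL_c(f-f^*)$.

**Lemma 2.** *For deterministic indices with $\max\{0,k-m\}\le l_k\le l_k'\le k$,*
$$\frac1K\sum_{k<K}\mathbb E\|x_{l_k'}-x_{l_k}\|^2\le\frac{V}{2L_c^2}\Big(\frac{m^2}{p^2}+\frac mp\Big).$$

*Proof.* The vector $(v_s)_{j_s}e_{j_s}$ equals $v_s/p$ plus a martingale difference with second moment at most $\mathbb E\|v_s\|^2/p$. Apply Cauchy–Schwarz to the first parts and orthogonality to the second:
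$$\mathbb E\|x_{l_k'}-x_{l_k}\|^2\le2\eta^2\Big(\frac m{p^2}+\frac1p\Big)\sum_{s=\max\{0,k-m\}}^{k-1}\mathbb E\|v_s\|^2.$$
Each $s$ occurs for at most $m$ values of $k$. ∎

**Lemma 3.** *With the parameters (4),*
$$\frac1K\sum_{k<K}\mathbb E\|v_k-\nabla f(x_k)\|^2\le\frac{V+\epsilon^2}{2}.$$

*Proof.* Split the error as
$$[v_k-\bar G(x_k^H)]+[\bar G(x_k^H)-\nabla f(x_k^H)]+[\nabla f(x_k^H)-\nabla f(x_k)].\tag{8}$$

(i) The first bracket is the sum over $h$ of the sampling errors of $\frac1n\sum_iu_i^h$. Indeed, $x_k^h$ and $x_k^{h-1}$ have not changed since level $h$ was last refreshed, and the conditional means telescope. Order simultaneous refreshes by level. Each error is then centered given all earlier draws, so the errors of different levels are orthogonal.

Since $2^H\le\max\{1,\sigma/\epsilon\}$, we have $\sqrt pL_c\delta\le2^{-H}\sigma$. Lemma 1 and (3) therefore give, for $h\le H$,
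$$\operatorname{sd}\big(G_i(x,\xi_i)-G_i(y,\xi_i)\big)\le(1+2h)\Lambda\|x-y\|+3\cdot2^{-h}\sigma.$$
Also $\operatorname{sd}(G_i(x,\xi_i))\le3\sigma$, which covers level $0$. For $1\le h\le H$, Lemma 2 with $m=m_{h-1}\in[p,2^{H-h+1}p]$ gives
$$\frac{\Lambda^2}K\sum_{k<K}\mathbb E\|x_k^h-x_k^{h-1}\|^2\le4^{H-h+1}\frac{\Lambda^2V}{L_c^2}\le4^{1-h}\frac{\sigma^2V}{\epsilon^2}.$$
Each entry at level $h$ is averaged over $nB_h$ independent samples. The time-averaged second moment of the first bracket is thus at most
$$2^{-16}\sum_{h\ge0}\Big(\frac34\Big)^h\big[8(1+2h)^2V+18\epsilon^2\big]=\frac{3104V+72\epsilon^2}{2^{16}}\le\frac{V+\epsilon^2}{12}.$$

(ii) By (3), the squared norm of the second bracket is at most $\epsilon^2/16$.

(iii) The third bracket vanishes if $n_c=1$. Otherwise, Lemma 2 bounds its time-averaged second moment by $L_f^2n_cV/(pL_c^2)\le V/12$.

Adding the three bounds and multiplying by three proves the claim. ∎

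*Proof of Theorem 1.* By Jensen's inequality, $\partial_jf$ is $L_c$-Lipschitz in direction $e_j$. Averaging over $j_k$ gives
$$\begin{aligned}\mathbb Ef(x_{k+1})-\mathbb Ef(x_k)&\le-\frac\eta p\mathbb E\langle\nabla f(x_k),v_k\rangle+\frac{L_c\eta^2}{2p}\mathbb E\|v_k\|^2\\&=-\frac1{4pL_c}\mathbb E\Big[\|\nabla f(x_k)\|^2+\frac12\|v_k\|^2-\|v_k-\nabla f(x_k)\|^2\Big].\end{aligned}$$
Sum over $k$ and apply Lemma 3:
$$\mathbb Ef(x_K)-f^*+\frac1{4pL_c}\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\Delta+\frac{K\epsilon^2}{8pL_c}.$$
Since $8\le K\epsilon^2/(pL_c\Delta)\le9$, both parts of (5) follow.

It remains to count rounds. Initialization takes at most $pB_0$ rounds. Afterwards, level $h<H$ takes at most $pB_hK/m_h$ rounds, and level $H$ takes $KB_H$. The total is at most
$$pB_0+2K\sum_{h=0}^H2^{h-H}B_h=\mathcal O\Big(\frac{p\sigma^2}{n\epsilon^2}+K+\frac{K2^{-H}\sigma^2}{n\epsilon^2}\Big).$$
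This is $\mathcal O(\mathcal Q/n+K)$, because $2^{-H}\le2\Lambda_\epsilon\epsilon/(L_c\sigma)$. Communication takes $\mathcal O(DK/n_c)$ rounds, and $n_c\ge\max\{1,pL_c^2/(24L_f^2)\}$. This proves (6). ∎

## IV. Lower Bounds

In this section an algorithm may randomize, query any points, reuse any sample arbitrarily often, and send messages of any size. Its output $\hat x$ may depend on everything that any agent has seen. We take $x_0=0$.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Put $\iota=\log(npL_c\Delta\sigma/\epsilon^3)$, and suppose*
$$\epsilon\le c\min\{\sigma,\sqrt{L_c\Delta}\},\qquad p\ge C\iota^2.$$
*Let a $T$-round algorithm achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 2–4.*

*(a) On every graph, $T\ge c\,\mathcal Q/n$.*

*(b) On the path with $n\ge2$ vertices, $T\ge c\,D\min\{L_f,pL_c/\iota^2\}\,\Delta/\epsilon^2$.*

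*The instances for (a) also satisfy the hypotheses of [1]. The agents have identical costs, the minimum is attained, every sample has a $\Lambda$-Lipschitz gradient, and each partial derivative has variance at most $\sigma^2/p$.*

**Remark 2.** If also $\epsilon\le\sigma/(n(D+1))$, the first term of (6) dominates. The optimal number of rounds is then $\Theta(\mathcal Q/n)$ on every connected graph. If $L_f\ge pL_c$, part (b) shows that the second term of (6) is also necessary on a path, up to the factor $\iota^2$.

### A. The Hard Function

The function has a clock $t$, registers $y$ and a workspace $z$. It decreases in $t$ only while the registers hold certain secret keys, and each key reveals the next. At many steps, the next key appears only after a target in the workspace has been located from noisy measurements. The accumulated decrease is repeatedly transferred to wider wells, which keeps the curvature bounded.

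**Schedule.** Define sequences of levels by
$$\mathsf s_0=(0),\qquad\mathsf s_j=(j,\mathsf s_{j-1},j,\mathsf s_{j-1},j).$$
Fix $J\ge1$, write $\mathsf s_J=(l_1,\dots,l_N)$, and put $w_m=2^{l_m/2}$. Consecutive levels differ by one. The $M=2^J$ indices of level zero are called *leaves*.

For $k<N$, let $k^+$ be the first index $m>k$ with $l_m\ge l_k$. Set
$$\mathcal P_m=\{k:k^+=m\},\qquad\mu_m=w_m+\sum_{k\in\mathcal P_m}\mu_k.$$
A leaf has $\mathcal P_m=\emptyset$. If $m_1<m_2<m_3$ are the three level-$j$ entries of a copy of $\mathsf s_j$ with $j\ge1$, then
$$\mathcal P_{m_1}=\emptyset,\qquad\mathcal P_{m_2}=\{m_1,m_2-1\},\qquad\mathcal P_{m_3}=\{m_2,m_3-1\}.$$
Thus $\mu_{m_1}\le\mu_{m_2}\le\mu_{m_3}=W_j$, where $W_j$ is the sum of the widths $w_m$ in that copy. From $W_0=1$ and $W_j=2W_{j-1}+3\cdot2^{j/2}$ we obtain
$$\mu_m\le9w_m^2,\qquad M+3\le N\le\sum_mw_m\le9M.\tag{9}$$

**Profiles.** Fix smooth functions with the following properties.

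- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\psi'|\le2$.
- $\theta$ is nondecreasing, equals $0$ on $(-\infty,-\frac18]$ and $1$ on $[\frac98,\infty)$, and has $\theta'\ge\frac12$ on $[0,1]$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac18,\frac98]$, and vanishes outside $[-\frac14,\frac54]$.
- $\Psi\ge0$ has $|\Psi'|\le1$, with $\Psi'=-1$ on $(-\infty,0]$ and $\Psi'=1$ on $[1,\infty)$.

Let $\phi(s)=\int_0^s\psi(|u|/16)\,du$. This function is odd and $1$-Lipschitz, and
$$\phi(s)=s\ \text{ for }|s|\le16,\qquad|\phi|\le32,\qquad|(s\phi'(s))'|\le4.\tag{10}$$
Put $\tau_m=\sum_{k\le m}w_k$. Let $\theta_m(t)$ and $\chi_m(t)$ be $\theta$ and $\chi$ evaluated at $(t-\tau_{m-1})/w_m$. Adjacent widths have ratio at most $\sqrt2$, so $\chi_m$ and $\chi_{m'}$ have disjoint supports when $|m-m'|\ge2$. In particular, this holds for distinct leaves.

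**Keys and targets.** Each level has four registers in $\mathbb R^q$, assigned cyclically to the indices of that level. The variable $y$ consists of these $4(J+1)$ registers, and $y_{[k]}$ denotes the one assigned to $k$. Let $z\in\mathbb R^d$.

Each index $k$ has a key $b_k\in\{\pm q^{-1/2}\}^q$. Each leaf $m$ also has a target $a_m\in\{\pm d^{-1/2}\}^d$. Define
$$\rho_k=\|y_{[k]}/w_k-b_k\|,\quad\alpha_k=\psi(8\rho_k^2),\quad\beta_k=\psi(16\rho_k^2),\quad\pi_k=32-\phi(\rho_k^2),$$
except that $\alpha_1=\beta_1\equiv1$. Put $\pi_0=\pi_{N+1}=0$. Let $\gamma_m=\psi(8\|z-a_m\|^2)$ for leaves, and $\gamma_m\equiv1$ otherwise.

A point *touches* $b_k$ if $\rho_k<1/2$. For $k\ge2$, both $\alpha_k$ and $\beta_k$ vanish at points that do not touch $b_k$. Also, $\beta_k>0$ implies $\alpha_k=1$.

**The function.** For an absolute constant $A$, fixed in the Appendix, let
$$E_m=\mu_m\beta_m-\sum_{k\in\mathcal P_m}\mu_k\beta_k,\qquad S_m=w_m\chi_m(t)\alpha_m\Big(\gamma_m\pi_{m+1}+\sum_{k\in\mathcal P_m\cup\{m-1,m\}}\pi_k\Big),$$
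$$\Phi=A\Psi(t)-4A\sum_m\theta_m(t)E_m-\sum_mS_m+\Xi(y).\tag{11}$$
Here $\Xi$ is the sum, over all registers, of the squared distance to the ball of radius $2w$ about the origin, where $w$ is the width of the register's level.

A sample $\xi$ consists of independent vectors $\omega_m\sim\mathcal N(0,I_d/d)$, one for each leaf. A vector is replaced by zero if $\|\omega_m\|>2$ or $\|\omega_m\|_\infty^2>q/d$. For $r\ge1$, set
$$\hat F=\Phi+\frac12\|z\|^2-r\sum_{m\text{ leaf}}\chi_m(t)\,\phi\big(\langle a_m/r+\omega_m,z\rangle\big),\qquad\hat f=\mathbb E\hat F.\tag{12}$$

**Lemma 4.** *For all keys and targets, the following hold.*

*(i) $\nabla\Phi$ is $C$-Lipschitz, even if each $S_m$ is multiplied by a constant in $[0,3]$.*

*(ii) $\hat f$ attains its minimum, and $\hat f(0)-\min\hat f\le CM$.*

*(iii) $\|\nabla\hat f\|\ge1/8$ at every point that does not touch $b_N$.*

*The same statements hold with $\Phi(t,y)$ in place of $\hat f$ when the workspace is removed and every $\gamma_m$ is set to $1$.*

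*Proof.* See the Appendix. ∎

### B. Complexity Analysis

The next lemma bounds the cost of locating one target. Its divergence calculation is standard in adaptive sensing [20].

**Lemma 5.** *Let $a$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\omega^1,\omega^2,\dots$ be independent $\mathcal N(0,I_d/d)$ vectors. A procedure makes at most $k_0$ measurements $\langle a+r\omega^s,z\rangle$, choosing $(s,z)$ adaptively, and then lists at most $k_0$ points. Suppose $1\le k_0\le dr^2/256$ and $\log(2k_0)\le d/256$. Then the probability that a listed point is at distance less than $1/2$ from $a$ is at most $1/8$.*

*Proof.* If $\|v-a\|<1/2$, the signs of $v$ and $a$ differ in fewer than $d/4$ places. Hoeffding's inequality gives, for each fixed $v$,
$$\Pr(\|v-a\|<1/2)\le e^{-d/8}.\tag{13}$$

Fix the procedure's own randomness. By Gram–Schmidt, we may assume that each measurement direction $u$ is a unit vector orthogonal to the earlier directions used with the same sample. Given $a$ and the past, the answer then has law $\mathcal N(\langle a,u\rangle,r^2/d)$.

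Let $\mathbb P_a$ be the law of the transcript $Y$, and let $a^{(j)}$ be $a$ with entry $j$ negated. One measurement contributes $2\mathbb E_au_j^2/r^2$ to $\mathrm{KL}(\mathbb P_a\|\mathbb P_{a^{(j)}})$. Independence of the entries of $a$ and convexity of the divergence give
$$I(a;Y)\le\sum_jI(a_j;Y\mid a_{-j})\le\frac12\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_a\|\mathbb P_{a^{(j)}})\le\frac{k_0}{r^2}.$$
If $a$ and $Y$ were independent, the list would succeed with probability at most $k_0e^{-d/8}$. Fano's inequality therefore bounds the true success probability by
$$\frac{k_0/r^2+\log2}{d/8-\log k_0}\le\frac18.\qquad∎$$

*Proof of Theorem 2.* Take $q=\lceil C_0\iota\rceil$, with $C_0$ a large absolute constant. The constant in the condition $p\ge C\iota^2$ is chosen after $C_0$. Draw all keys and targets independently and uniformly.

Each instance is rescaled as
$$F(x,\xi)=16\epsilon\lambda\,\hat F(x/\lambda,\xi)\tag{14}$$
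for a suitable $\lambda>0$. It suffices to show that the unscaled gradient at the output has norm at least $1/8$ with probability at least $1/2$. Some fixed choice of keys and targets then gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$.

*(a), Step 1: the instance is admissible.* Let $d=\lfloor p/3\rfloor$ and $t=d^{-1/2}(x_1+\dots+x_d)$. Let $z$ be the next $d$ coordinates of $x$, and place $y$ among the remaining ones. The map $x\mapsto(t,y,z)$ has orthonormal rows, so it preserves gradient norms. Give the same random function to every agent.

At any value of $t$, at most one term of the last sum in (12) is present. Write $u=a_m/r+\omega_m$. Then $\|u\|\le3$ and $\mathbb Eu_j^4\le C/d^2$. That term has Hessian norm at most $Cr$, and its coordinate derivatives obey these bounds:

- Along each of $x_1,\dots,x_d$, the first and second derivatives are at most $Cr/\sqrt d$ and $Cr/d$ in absolute value.
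- Along $z_j$, they are at most $r|u_j|$ and $Cru_j^2$.

By Lemma 4(i), every sample of $\hat F$ therefore has a $Cr$-Lipschitz gradient. The coordinate constant in Definition 1 is at most $C(1+r/p)$. Each partial derivative has variance at most $Cr^2/p$.

Choose $r=c_1\sigma/\epsilon$ and $\lambda=C_1\sigma/\Lambda_\epsilon$, with $c_1$ small and $C_1$ large. The hypothesis on $\epsilon$ gives $r\ge1$. After the rescaling (14), the three bounds become at most $\Lambda$, $L_c$ and $\sigma^2/p$, respectively.

The initial gap is at most $C\epsilon\lambda M$. Take the largest $J\ge1$ for which this is at most $\Delta$; Step 4 treats the case where no such $J$ exists. Then
$$c\,\frac{\Delta\Lambda_\epsilon}{\sigma\epsilon}\le M\le\frac{L_c\Delta}{\epsilon^2}.$$
In particular $J\le C\iota$, so the $4(J+1)q$ register coordinates fit.

Put $k_0=\lfloor dr^2/256\rfloor$. The hypotheses of Lemma 5 hold, and $Mk_0\ge c\mathcal Q$. Suppose the agents make at most $Q=Mk_0/2$ queries in total. All of $Q,N,d$ are at most $e^{C\iota}$, with $C$ independent of $C_0$.

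Undoing the truncation of the noise changes the run with probability at most
$$QM\big(e^{-d/2}+2de^{-q/2}\big)\le1/8.$$
In Steps 2 and 3 we therefore use untruncated Gaussian noise.

*Step 2: every target must be located.* Say that a query *hits* leaf $m$ if $\chi_m(t)>0$ and $\|z-a_m\|<1/2$. Fix a leaf $m$. Modify the oracle by setting $\gamma_m=0$, and $\alpha_k=\beta_k=0$ for all $k>m$.

The modified run is independent of the keys $b_k$ with $k>m$. By (13) in dimension $q$, its queries and output touch none of them, except with probability at most $(Q+1)Ne^{-q/8}$. If they touch none and the true run never hits $m$, the two runs coincide, by induction over the queries. The true output then does not touch $b_N$.

Now take a union bound over the leaves. Except with probability $(Q+1)N^2e^{-q/8}\le1/8$, the output can touch $b_N$ only if every leaf is hit.

*Step 3: most targets are expensive.* Call a leaf $m$ *cheap* if one of the first $k_0$ queries with $\chi_m(t)>0$ hits it. Condition on all randomness except $a_m$ and the copies of $\omega_m$, and modify the oracle only by setting $\gamma_m=0$. The true and modified runs make the same queries up to and including the first hit of $m$.

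In the modified run, queries with $\chi_m(t)=0$ involve neither $a_m$ nor $\omega_m$. Every other query can be answered from one measurement $\langle a_m+r\omega_m,z\rangle$. By Lemma 5, $m$ is cheap with probability at most $1/8$.

The functions $\chi_m$ of distinct leaves have disjoint supports, so at most $M/2$ leaves receive more than $k_0$ queries. If all leaves are hit, at least $M/2$ are therefore cheap. By Markov's inequality, this has probability at most $1/4$.

Altogether, the output touches $b_N$ with probability at most $\frac18+\frac18+\frac14=\frac12$. By Lemma 4(iii), the algorithm fails. Hence $4nT>Mk_0/2\ge c\mathcal Q$.

*Step 4: a small gap.* If no $J\ge1$ is admissible, then $\mathcal Q\le Cp\sigma^2/\epsilon^2$. In this case use
$$\hat F=\tfrac12\|z\|^2-\langle a+r\omega,z\rangle,\qquad\omega\sim\mathcal N(0,I_d/d),\qquad\lambda=16\epsilon/L_c.$$
After rescaling, the samples have $L_c$-Lipschitz gradients, the variance bound holds, and the gap is $128\epsilon^2/L_c\le\Delta$. The unscaled mean gradient is $z-a$. Lemma 5 gives $4nT>k_0\ge c\mathcal Q$. This proves (a).

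*(b)* We split the chain between the two ends of the path, following [21], [22]. Use the noiseless version of $\Phi$ from the last sentence of Lemma 4. Let $\mathcal V_0$ and $\mathcal V_1$ be the first and last $\lceil n/3\rceil$ agents. Their distance $D'$ is at least $D/3$.

For $i\in\mathcal V_e$, define $\Phi_i$ by replacing $\sum_mS_m$ in (11) with
$$\frac n{|\mathcal V_e|}\sum_{m\equiv e\ (\mathrm{mod}\ 2)}S_m.$$
For the other agents, omit this sum. The average of the $\Phi_i$ is $\Phi$.

Represent each of the $p'=1+4(J+1)q$ variables as the normalized sum of its own block of $\lfloor p/p'\rfloor$ coordinates. For $J\le C\iota$, the global constant is at most $C$ and the coordinate constant is at most $C\iota^2/p$.

Put $L'=\min\{L_f,pL_c/\iota^2\}\ge L_c$, and rescale with $\lambda=C\epsilon/L'$. The gap condition allows a choice of $J\ge1$ with
$$cL'\Delta/\epsilon^2\le M\le pL_c\Delta/\epsilon^2,$$
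and this choice has $J\le C\iota$.

Suppose $T\le(N-2)D'$. Divide time into phases $m=1,\dots,N-2$ of $D'$ rounds each. Let $\Phi_i^{[m]}$ be $\Phi_i$ with $\alpha_k=\beta_k=0$ for $k>m$. Modify the answers in round $s$ of phase $m$ as follows.

- An agent at distance less than $s$ from $\mathcal V_{m\bmod2}$ is answered with $\Phi_i^{[m+1]}$. It does not hold $S_{m+1}$, so its answers involve only $b_1,\dots,b_{m+1}$.
- Every other agent is answered with $\Phi_i^{[m]}$. It does not hold $S_m$, so its answers involve only $b_1,\dots,b_m$.

Messages travel one edge per round. By induction, what an agent knows when it makes its queries depends only on the keys just listed for it. Each query is thus independent of the keys suppressed in its answer, and the output is independent of $b_N$.

By (13), except with probability $(4nT+1)Ne^{-q/8}\le1/2$, the modified run equals the true run and its output does not touch $b_N$. By Lemma 4(iii), the algorithm fails. Hence $T>(N-2)D'\ge MD/3$, which proves (b). ∎

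**Remark 3.** Because of the truncation, every individual sample in Step 1 has coordinate constant at most $C(1+rq/p)$. If coordinate smoothness is required of every sample, rather than in mean square, the same proof gives (a) with $pL_c/\iota$ in place of $pL_c$ in (2).

## V. Examples

The two examples below are analytic. We report no numerical experiments.

**Nonlinear least squares.** Take the loss used in the experiments of [1], namely $(y-(1+e^{-\langle a,x\rangle})^{-1})^2$, with labels $y\in\{0,1\}$ and bounded features $a\in[-1,1]^p$. Then $L_c=\mathcal O(1)$, $\sigma^2=\mathcal O(p)$ and $\Delta\le1$. For strongly correlated features, $L_f$ can be of order $p$. For $\epsilon\le1$,
$$\mathcal Q=\mathcal O\big(\min\{p^2\epsilon^{-4},\ p^{5/2}\epsilon^{-3}\}\big).$$
The bound $pL_f\Delta\sigma/\epsilon^3$ gives only the second expression, which is the larger one when $\epsilon>p^{-1/2}$.

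**Samples without a Lipschitz gradient.** To any smooth cost that is bounded below, add the noise
$$\xi\,x_1x_2\log(x_1^2+x_2^2)\,\psi(x_1^2+x_2^2),$$
where $\xi$ is a uniform random sign. This classical function has a bounded gradient and bounded pure second derivatives, but its mixed derivative is unbounded near the origin. Hence $L_f=\infty$, and the theorems of [1], [6]–[8] do not apply. Theorem 1 still gives a leading term proportional to $(nT)^{-2/3}$.

## VI. Conclusions

Under the conditions of Remark 2, the complexity of problem (1) is $\Theta(\mathcal Q/n)$ per agent, with effective curvature $\min\{L_f,pL_c,L_c\sigma/\epsilon\}$. A coordinate method attains this bound without any similarity between the local costs.

The method uses known problem constants and exact averaging on a tree, whereas [1] and [8] use gossip. It remains open whether gossip alone achieves the same bound. We also leave open the optimal $\epsilon^{-2}$ overhead when $L_f<pL_c$, and the complexity in dimensions below $C\iota^2$.

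## References

[1] S. Zhang, Y. Dong, D. Xie, L. Yao, C. P. Bailey, and S. Fu, "Convergence analysis of nonconvex distributed stochastic zeroth-order coordinate method," *IEEE Conference on Decision and Control*, 2021.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[3] X. Lian, H. Zhang, C.-J. Hsieh, Y. Huang, and J. Liu, "A comprehensive linear speedup analysis for asynchronous stochastic parallel optimization from zeroth-order to first-order," *NeurIPS*, 2016.

[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[5] K. Ji, Z. Wang, Y. Zhou, and Y. Liang, "Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization," *ICML*, 2019.

[6] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, 2022.

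[7] S. Zhang, T. Shen, H. Sun, Y. Dong, D. Xie, and H. Zhang, "Zeroth-order stochastic coordinate methods for decentralized non-convex optimization," arXiv:2204.04743.

[8] H. Chen, J. Chen, and K. Wei, "A zeroth-order variance-reduced method for decentralized stochastic non-convex optimization," arXiv:2310.18883.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[11] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls," arXiv:2610.00275.

[12] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

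[13] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[14] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

[15] V. I. Yudovich, "Non-stationary flow of an ideal incompressible liquid," *USSR Comput. Math. Math. Phys.*, 1963.

[16] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[18] S. Zhang, "New upper and lower bounds for randomized and quantum local search," *STOC*, 2006.

[19] W. Ou, A. Paudice, and X. Wang, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[20] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

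[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[22] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

## Appendix: Proof of Lemma 4

We begin with two facts about the schedule.

**Fact 1.** *With $\theta_{N^+}=0$,*
$$\sum_m\theta_mE_m=\sum_k\mu_k(\theta_k-\theta_{k^+})\beta_k,\qquad\theta_k-\theta_{k^+}\ge0.\tag{15}$$

The identity is a rearrangement. For the inequality, suppose $\theta_{k^+}(t)>0$. If $k^+\ge k+2$, then $\theta_k(t)=1$. If $k^+=k+1$ and $\theta_k(t)<1$, then the argument of $\theta$ in $\theta_k$ exceeds $1-\sqrt2/8$, while its argument in $\theta_{k+1}$ is below $\sqrt2/8$. Monotonicity of $\theta$ gives the claim.

**Fact 2.** *For fixed $t$, at most one index per register occurs with a nonzero coefficient in the right side of (15) or in $\sum_mS_m$.*

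Index $k$ can occur only between the start of the support of $\chi_{k-1}$ and the end of the support of $\chi_{k^+}$. The first restriction is dropped for $k=1$, and the second for $k=N$. If $k<k'$ share a register, three indices of the same level lie between them, and the first of these is at least $k^+$. Hence $k'-1\ge k^++2$, and the two time ranges are disjoint.

**(i)** For $e\le2$, the derivatives of order $e$ of $\alpha_k,\beta_k,\pi_k,\theta_k,\chi_k$ have operator norm at most $Cw_k^{-e}$. The same holds for $\gamma_k$, which is nonconstant only when $w_k=1$.

Each $E_m$ and $S_m$ involves a bounded number of indices, all with widths within a factor $\sqrt2$ of $w_m$. At most two of the $S_m$ are present at any $t$, and each has Hessian norm at most $C/w_m$.

By (9) and Fact 2, the Hessian of (15) in $y$ is block diagonal with bounded blocks. Its second derivatives involving $t$ come from at most two terms $\theta_mE_m$, and are also bounded by (9). Finally, $\Psi''$ is bounded and $\nabla\Xi$ is $2$-Lipschitz. This proves (i).

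**(ii)** Let $s_m(z)=r\,\mathbb E\phi(\langle a_m/r+\omega_m,z\rangle)$. The law of $\omega_m$ is symmetric, and both $\phi(s)$ and $s\phi'(s)$ are odd. Their expectations at $\langle\omega_m,z\rangle$ therefore vanish. Their Lipschitz bounds give the first two estimates below, and (10) with $\|a_m/r+\omega_m\|\le3$ gives the third:
$$|s_m(z)|\le\|z\|,\qquad|\langle z,\nabla s_m(z)\rangle|\le4\|z\|,\qquad s_m(z)=\langle a_m,z\rangle\ \text{ if }\|z\|\le\tfrac{16}3.\tag{16}$$

By Fact 1, the sum in (15) lies between $0$ and $\sum_m\theta_mw_m\le9M$. Also, $0\le\sum_mS_m\le C\sqrt M$. Hence $\hat f(0)\le A\Psi(0)$, and
$$\hat f\ge A\Psi(t)+\Xi(y)+\tfrac12\|z\|^2-\|z\|-CM.$$
The right side is coercive, and (ii) follows.

**(iii)** Suppose that a point does not touch $b_N$ and has $\|\nabla\hat f\|<1/8$. We examine $z$, $y$ and $t$ in turn.

*The workspace.* If $\|z\|>5$, every leaf gate $\gamma_m$ vanishes near $z$. By (16), the radial derivative of $\hat f$ in $z$ is then at least $\|z\|-4>1$. So $\|z\|\le5$.

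If $m$ is a leaf with $\chi_m(t)=1$, then (16) gives $\nabla_z\hat f=(1+\nu)(z-a_m)$, where $\nu\ge0$ comes from differentiating $\gamma_m$ in $-S_m$. Hence $\|z-a_m\|<1/8$. Thus, for every index $m$,
$$\chi_m(t)=1\quad\Longrightarrow\quad\gamma_m=1.\tag{17}$$

*The registers.* We claim that
$$\chi_m(t)=\alpha_m=1\quad\Longrightarrow\quad\beta_k=1\ \text{ for all }k\in(\mathcal P_m\cup\{m-1,m,m+1\})\cap[N].\tag{18}$$
Fix such a $k$. We may assume $\rho_k>0$. Move $y_{[k]}$ at unit speed directly away from $w_kb_k$.

By Fact 2, $k$ is the only index of this register that is present. The functions $\alpha_k,\beta_k,\pi_k$ are nonnegative and nonincreasing along the motion. By Fact 1, the two subtracted sums in (11) therefore contribute nonnegative derivatives to $\hat f$.

Write $v=y_{[k]}/w_k$. The derivative of $\Xi$ along the motion is
$$2w_k(\|v\|-2)_+\frac{\langle v,v-b_k\rangle}{\|v\|\,\|v-b_k\|}.$$
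This is nonnegative, and it is at least $1$ when $\|v\|\ge3$. So $\|v\|<3$ and $\rho_k<4$.

By (10) and (17), the term of $-S_m$ containing $\pi_k$ then contributes at least $2\rho_kw_m/w_k\ge\sqrt2\rho_k$. Hence $\rho_k<1/8$ and $\beta_k=1$. This proves (18).

*The clock.* We have
$$\partial_t\hat f=A\Psi'(t)-4A\sum_m\theta_m'(t)E_m+\mathcal R,\qquad\mathcal R=-\sum_m\partial_tS_m-\sum_{m\text{ leaf}}\chi_m'(t)s_m(z).$$
Since $\|z\|\le5$, $|\mathcal R|$ is bounded by an absolute constant that does not depend on $A$. Fix $A$ so that $|\mathcal R|\le A-1$.

Call $m$ *active* if $\theta_m'(t)>0$. An active index has $\chi_m(t)=1$. There are at most two active indices, and if there are two, they are consecutive.

Suppose first that some active $m$ has $\beta_m>0$. Then $\alpha_m=1$. Apply (18) to $m$, and then to the other active index if there is one. This shows that $E_{m'}=w_{m'}$ for every active $m'$. Moreover $t\le\tau_N$, because beyond $\tau_N$ only $N$ can be active, and $\beta_N=0$.

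- If $t\in[0,\tau_N]$, some index has $w_{m'}\theta_{m'}'(t)\ge1/2$. Hence $\partial_t\hat f\le A-2A+(A-1)=-1$.
- If $t<0$, then $\Psi'(t)=-1$, and again $\partial_t\hat f\le-1$.

Suppose instead that every active $m$ has $\beta_m=0$. Then index $1$ is not active, so $t\notin[0,1]$.

- If $t<0$, no index is active, and $\partial_t\hat f\le-1$.
- If $t>1$, then $\Psi'(t)=1$ and $E_m\le0$ for every active $m$. Hence $\partial_t\hat f\ge1$.

Every case contradicts $\|\nabla\hat f\|<1/8$, which proves (iii).

When the workspace is removed and all $\gamma_m$ equal $1$, implication (17) is automatic. The same proof then applies with the terms in $z$ deleted. ∎
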